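\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\D}{{\mathbf D}}
\newcommand{\va}{{\mathbf a}}
\newcommand{\ve}{{\mathbf e}}
\newcommand{\vh}{{\mathbf h}}
\newcommand{\vu}{{\mathbf u}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vz}{{\mathbf z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{defi}{Definition}[section]

\title{A short proof of phase retrieval from sub-Gaussian measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
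\maketitle

\begin{abstract}
Phase retrieval asks for a signal when only the moduli of its linear measurements are known. For a class of sub-gaussian measurements, Gao, Liu and Wang showed that a generalized spectral initialization approximates a $d$-dimensional signal from $O(d\log^2d)$ samples, and that Wirtinger Flow then converges linearly. We derive both results from a single one-sided inequality for scalar averages, which follows in a few lines from Taylor's formula and Markov's inequality. No concentration theorem or eigenvalue perturbation theorem is quoted. The proof also shows that $O(d\log d)$ samples suffice for the initialization.
\end{abstract}

\section{Introduction}

In its classical form, phase retrieval is the task of finding a function from the modulus of its Fourier transform. It arises in crystallography and optics, where detectors record intensities. We consider its finite dimensional version over $\F=\R$ or $\F=\C$.

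\medskip\noindent
{\bf The Phase Retrieval Problem.}~~{\em Given $\va_1,\ldots,\va_N\in\F^d$ and the numbers $y_j=|\va_j^*\vx|^2$, determine $\vx\in\F^d$ up to a factor of modulus one.}
\medskip

For Gaussian measurements, Netrapalli, Jain and Sanghavi \cite{NJS} obtained a first approximation of $\vx$ from the leading eigenvector of $\sum_jy_j\va_j\va_j^*$. Cand\`es, Li and Soltanolkotabi \cite{CLS} proved that gradient descent from this point, called Wirtinger Flow, converges linearly when $N$ is of order $d\log d$. Gao, Liu and Wang \cite{GLW} extended the method to sub-gaussian measurements by correcting the diagonal of the matrix. Since then, Peng, Han, Li and Huang \cite{PHLH} have treated noise and larger stepsizes by a leave-one-out analysis, assuming independent entries and $N\gtrsim d\log^3N$. McRae \cite{McR} has studied the landscape of an overparametrized version of the problem.

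Our objective is a short proof of the results of \cite{GLW}. Their model is as follows, where $\D(H)$ is the diagonal part of a matrix $H$.

\medskip\noindent
{\bf Conditions on the measurements:}
\begin{itemize}
\item[(I)] The $\va_j$ are independent copies of a sub-gaussian vector $\va\in\F^d$, which means that for some $K$ we have $\E\exp(|\va^*\vu|^2/K^2)\le2$ for all unit vectors $\vu$. Almost surely, the matrix $A=\va\va^*$ has an off-diagonal entry with nonzero real part, and has two unequal diagonal entries.
\item[(II)] For some numbers $\tau_1,\ldots,\tau_4$ we have $\E\va={\mathbf 0}$, $\E A=\tau_1I$ and
\begin{equation}\label{moment}
\E\big(|\va^*\vu|^2A\big)=\tau_2\|\vu\|^2I+\tau_3\vu\vu^*+\tau_4\D(\vu\vu^*)\qquad(\vu\in\F^d).
\end{equation}
\end{itemize}

The main theorem of \cite{GLW} states that the corrected spectral method reaches any given relative accuracy with $O(d\log^2d)$ measurements. Its proof applies a covariance estimation theorem from \cite{Ver} twice, once to truncated vectors, and then uses Weyl's inequality. The convergence of Wirtinger Flow is proved by a separate and longer argument modeled on \cite{CLS}. That argument needs Bentkus's inequality, the concentration of a $2d\times2d$ block matrix, and a term-by-term estimate of the gradient.

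We observe that every random variable $X$ whose average must be bounded above, in either part, satisfies
\[
X\le w\,|\va^*\vu|^2
\]
with a sub-exponential weight $w$ and a unit vector $\vu$. Capping $X$ from above can only lower its mean, so truncation leaves no bias to estimate. One scalar lemma then covers both tails of the spectral matrix, the estimate of $\|\vx\|$, and the curvature and smoothness of the objective. The only outside fact we use is the volume bound for nets.

The devices behind this lemma are classical: Bernstein's exponential moment method \cite[Chapter 2]{BLM}, truncation from above as in Fuk and Nagaev \cite{FN}, and nets \cite[Lemmas 5.2 and 5.4]{Ver}. The closest estimate we know is \cite[Lemma 2]{McR}, which controls the norm of the same spectral matrix with $O(d\log d)$ samples, so we claim no novelty for this order. The division into a curvature and a smoothness condition, and the fine net used for the former, come from \cite{CLS,GLW}. Truncation according to the size of $y_j$ was used for the curvature in the Gaussian case by Liu, Wang and Wu \cite{LWW}.

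Section \ref{sec:init} defines the initialization and states the main theorem. Section \ref{sec:wf} treats Wirtinger Flow. Section \ref{sec:proof}, which does not depend on Section \ref{sec:wf}, proves the scalar lemma and the main theorem. The Appendix contains one computation of an expectation.

\section{Generalized Spectral Initialization}\label{sec:init}

Conditions (I) and (II) are assumed throughout. They force $d\ge2$. As in the proofs of \cite{GLW}, the signal $\vx$ is fixed before the measurements are drawn. Constants $c,C,C_\delta,\ldots$ may depend on $K,\tau_1,\ldots,\tau_4$ and their subscripts, but not on $d$, $N$ or $\vx$. We write
\[
y=|\va^*\vx|^2,\qquad \E_NX=\frac1N\sum_{j=1}^NX(\va_j),\qquad
\dist(\vz,\vx)=\min_{\omega\in\F,\,|\omega|=1}\|\vz-\omega\vx\|,
\]
where $X$ is any function of $\va$. From the data we form
\begin{equation}\label{M}
Y=\E_N(yA),\qquad \rho^2=\frac{\E_Ny}{\tau_1},\qquad
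M=Y-\frac{\tau_4}{\tau_3+\tau_4}\,\D(Y-\tau_2\rho^2I).
\end{equation}

\begin{defi}[\cite{GLW}]
The {\em generalized spectral initialization} is $\vz_0=\rho\vv$, where $\rho\ge0$ and $\vv\in\F^d$ is any unit eigenvector of $M$ for its largest eigenvalue.
\end{defi}

We first check that the denominators in \eqref{M} are positive.

\begin{lem}\label{lem:tau}
We have $\tau_1>0$, $0<\tau_3\le2\tau_2$ and $\tau_3+\tau_4>0$.
\end{lem}

\begin{proof}
For Hermitian $G,H\in\F^{d\times d}$,
\begin{equation}\label{bilinear}
\E\big[(\va^*G\va)(\va^*H\va)\big]=\tau_2\tr G\tr H+\tau_3\tr(GH)+\tau_4\tr\big(\D(G)\D(H)\big).
\end{equation}
Indeed, for $G=\vu\vu^*$ we multiply \eqref{moment} by $H$ and take the trace, and the general case follows by linearity. In particular, for $k\ne m$,
\[
\tau_2=\E(A_{kk}A_{mm}),\qquad \tau_3=2\,\E(\re A_{km})^2,\qquad \tau_3+\tau_4=\tfrac12\,\E(A_{kk}-A_{mm})^2.
\]
By (I), each of the last two expectations is positive for some pair $k\neq m$. Finally, $|A_{km}|^2=A_{kk}A_{mm}$ gives $\tau_3\le2\tau_2$, and $d\tau_1=\E\|\va\|^2>0$.
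\end{proof}

\begin{theo}\label{main}
For each $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. If $\vx\in\F^d$ and $N\ge C_\varepsilon d\log d$, then with probability at least $1-N^{-3}$,
\[
\dist(\vz_0,\vx)\le\varepsilon\|\vx\|.
\]
\end{theo}

The proof is in Section \ref{sec:proof}. This statement contains \cite[Theorem 2.2]{GLW}, which assumes $N\ge C_\varepsilon d\log^2d$ and gives probability $1-d^{-3}-2e^{-c_\varepsilon N}$.

The case $\vx={\mathbf 0}$ is trivial. Rescaling $\vx$ rescales $\vz_0$ by the same factor, and rescaling $\va$ does not change $\vz_0$. We may therefore assume from now on that
\begin{equation}\label{normal}
\|\vx\|=1,\qquad \E\exp(|\va^*\vu|^2)\le2\quad\text{whenever }\|\vu\|=1.
\end{equation}

\section{Wirtinger Flow with Sub-Gaussian Random Measurements}\label{sec:wf}

Wirtinger Flow minimizes $E_\vx(\vz)=\frac12\E_N(|\va^*\vz|^2-y)^2$ over $\F^d$ by the iteration
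\begin{equation}\label{wf}
\vz_{k+1}=\vz_k-\xi\,\nabla E_\vx(\vz_k),\qquad \nabla E_\vx(\vz):=\E_N\big[(|\va^*\vz|^2-y)A\vz\big].
\end{equation}
We keep the parameters of \cite{GLW}. These are
\[
\beta=\min(\tau_3,\tau_3+\tau_4)>0,\qquad \alpha=\tau_2+\beta,\qquad \hat\alpha=\tau_2+\tau_3+|\tau_4|,
\]
and the radius $\varepsilon_0\in(0,1)$ determined by
\begin{equation}\label{radius}
\tfrac{27}{20}\,\alpha\varepsilon_0^2+6|\tau_4|\varepsilon_0=\tfrac12\beta.
\end{equation}
Replacing $\va$ by $\va/K$ and $\xi$ by $K^4\xi$ preserves the iterates, $\varepsilon_0$, $\xi\beta$ and $\xi\hat\alpha$. So the normalization of $\va$ in \eqref{normal} is harmless here too.

Let ${\mathcal S}=\{\vz\in\F^d:\dist(\vz,\vx)\le\varepsilon_0\}$, and let $\vx_\vz$ be a unimodular multiple of $\vx$ nearest to $\vz$. The inequalities in the next two lemmas are unchanged when $\vz$ is multiplied by a unimodular scalar. In their proofs we may thus assume $\vx_\vz=\vx$. Then $\vz^*\vx$ is real, so $\vz=\vx+s\vh$ with $(\vh,s)$ in
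\[
\Theta=\{(\vh,s)\in\F^d\times\R:\ \|\vh\|=1,\ \vh^*\vx\in\R,\ 0\le s\le\varepsilon_0\}.
\]

Both proofs use the bounds
\begin{equation}\label{event}
\|Y\|\le2\hat\alpha,\qquad \big\|\E_N(\|\va\|^2A)\big\|\le2\hat\alpha d,
\end{equation}
which hold with probability at least $1-2N^{-4}$ when $N\ge Cd\log d$. To see this, let $w=y$ or $w=\|\va\|^2/d=\frac1d\sum_k|\va^*\ve_k|^2$. By \eqref{normal}, \eqref{moment} and convexity, $\E e^w\le2$ and $\|\E(wA)\|\le\hat\alpha$. Now apply Lemma \ref{lem:matrix} with $\delta=\hat\alpha$.

\begin{lem}[Local Curvature Condition]\label{lem:curv}
If $N\ge Cd\log^2d$, then with probability at least $1-3N^{-4}$,
\[
\re\langle\nabla E_\vx(\vz),\vz-\vx_\vz\rangle\ge\frac\beta8\dist^2(\vz,\vx)+\frac12E_\vx(\vz)\qquad\text{for all }\vz\in{\mathcal S}.
\]
\end{lem}

\begin{proof}
For $(\vh,s)\in\Theta$ put
\begin{equation}\label{f}
p=\re(\vh^*A\vx),\qquad q=|\va^*\vh|^2,\qquad f=p^2+2spq+\tfrac34s^2q^2.
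\end{equation}
Since $|\va^*\vz|^2-y=s(2p+sq)$ and $\re(\vh^*A\vz)=p+sq$,
\[
\re\langle\nabla E_\vx(\vz),s\vh\rangle-\tfrac12E_\vx(\vz)
=s^2\,\E_N\big[(2p+sq)(p+sq)-\tfrac14(2p+sq)^2\big]=s^2\,\E_Nf.
\]
We must show that $\E_Nf\ge\beta/8$ on $\Theta$. By Lemma \ref{lem:mean}, $\E f\ge2\beta/9$ there.

As functions of $(\vh,s)\in\Theta$, both $p$ and $sq$ are bounded by $\|\va\|^2$ and are $3\|\va\|^2$-Lipschitz. Hence $f$ is $24\|\va\|^4$-Lipschitz. On the event \eqref{event}, taking a trace gives $\E_N\|\va\|^4\le2\hat\alpha d^2$. So for a small constant $c$, the value of $\E_Nf$ changes by at most $\beta/24$ over a distance $c/d^2$. By the volume bound \eqref{net}, we can fix a $(c/d^2)$-net of $\Theta$ with at most $e^n$ points, where $n=C'd\log d$.

Completing the square gives
\[
-f=\tfrac13p^2-\tfrac34\big(sq+\tfrac43p\big)^2\le p^2\le y\,|\va^*\vh|^2.
\]
Also $|f|\le2q(y+q)$, so $\E f^4$ is bounded by an absolute constant. Since $n\log n=O(d\log^2d)$, Lemma \ref{lem:key} applies to the functions $-f$ indexed by the net, with $w=y$ and $\delta=\beta/24$. Together with \eqref{event}, it yields on all of $\Theta$
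\[
\E_Nf\ge\frac{2\beta}9-\frac\beta{24}-\frac\beta{24}>\frac\beta8.\qedhere
\]
\end{proof}

\begin{lem}[Local Smoothness Condition]\label{lem:smooth}
Let $R_0=8\hat\alpha(1+d\varepsilon_0^2)$. On the event \eqref{event}, we have $\|\nabla E_\vx(\vz)\|^2\le R_0E_\vx(\vz)$ for all $\vz\in{\mathcal S}$.
\end{lem}

\begin{proof}
We have $|\va^*\vz|^2\le2y+2\varepsilon_0^2\|\va\|^2$. For every unit vector $\vu$, the Cauchy--Schwarz inequality and \eqref{event} therefore give
\[
|\vu^*\nabla E_\vx(\vz)|^2\le2E_\vx(\vz)\,\E_N\big(|\va^*\vz|^2|\va^*\vu|^2\big)\le2E_\vx(\vz)\,\big(4\hat\alpha+4\hat\alpha d\varepsilon_0^2\big).\qedhere
\]
\end{proof}

\begin{prop}\label{prop:conv}
Let $\|\vx\|=1$ and $N\ge Cd\log^2d$. With probability at least $1-N^{-3}$, for every starting point in ${\mathcal S}$ and every $0<\xi\le1/R_0$, the iterates \eqref{wf} satisfy
\[
\dist^2(\vz_{k+1},\vx)\le\Big(1-\frac{\xi\beta}4\Big)\dist^2(\vz_k,\vx)\qquad\text{for all }k\ge0.
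\]
\end{prop}

\begin{proof}
The conclusions of both lemmas hold outside an event of probability $5N^{-4}\le N^{-3}$. If $\vz_k\in{\mathcal S}$, they give
\[
\dist^2(\vz_{k+1},\vx)\le\|\vz_k-\vx_{\vz_k}-\xi\nabla E_\vx(\vz_k)\|^2
\le\Big(1-\frac{\xi\beta}4\Big)\dist^2(\vz_k,\vx)-\xi(1-\xi R_0)E_\vx(\vz_k).
\]
The last term can be dropped because $\xi R_0\le1$. In particular $\vz_{k+1}\in{\mathcal S}$, and we conclude by induction.
\end{proof}

By Theorem \ref{main} with $\varepsilon=\varepsilon_0$, the generalized spectral initialization is such a starting point with probability at least $1-N^{-3}$.

Proposition \ref{prop:conv} contains \cite[Proposition 3.3]{GLW}. That result has the same radius and sample size, a larger failure probability, and the factor $1-\xi(\beta-\delta)/4$ with $0<\delta<\beta$. It allows $\xi\le2/R$ for a number $R\ge270\hat\alpha+60\tau_1d\varepsilon_0^2\log N$. Enlarging $C$ ensures $\tau_1\log N\ge\hat\alpha$, and then $2/R\le1/R_0$.

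\section{Proof of Theorem \ref{main}}\label{sec:proof}

All the probability estimates of this paper come from the following lemma.

\begin{lem}\label{lem:key}
Let $\delta,B>0$ and $n\ge2$, and let $w=w(\va)\ge0$ satisfy $\E e^w\le3$. Consider at most $e^n$ real functions $X=X(\va)$, each of which satisfies
\[
\E X^4\le B^2\qquad\text{and}\qquad X\le w\,|\va^*\vu|^2
\]
for some nonrandom unit vector $\vu$, which may depend on $X$. If $N\ge C_{\delta,B}\,n\log n$, then with probability at least $1-N^{-4}$ all of them satisfy $\E_NX\le\E X+\delta$.
\end{lem}

\begin{proof}
Put $L=6\log N\ge1$ and $\lambda=c/L$, where $c=\frac12\min(1,\delta/B)$. Given $X$, let
\[
\widetilde X=\min\big(X,\,L|\va^*\vu|^2\big).
\]
Then $\widetilde X\le X$, $\widetilde X^2\le X^2$ and $\lambda\widetilde X\le|\va^*\vu|^2/2$. Taylor's formula gives $e^t\le1+t+\frac12t^2e^{\max(t,0)}$. Hence, by the Cauchy--Schwarz inequality and \eqref{normal},
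\[
\E e^{\lambda\widetilde X}\le1+\lambda\,\E X+\frac{\lambda^2}2\,\E\big(X^2e^{|\va^*\vu|^2/2}\big)
\le1+\lambda\,\E X+\lambda^2B\le e^{\lambda(\E X+\delta/2)}.
\]
By independence and Markov's inequality, $\PP(\E_N\widetilde X>\E X+\delta)\le e^{-N\lambda\delta/2}$.

If $w(\va_j)\le L$ for all $j$, then $\E_N\widetilde X=\E_NX$ for every $X$ in the family. This condition fails with probability at most $3Ne^{-L}=3N^{-5}$. The total failure probability is therefore at most
\[
3N^{-5}+\exp\Big(n-\frac{c\delta N}{12\log N}\Big).
\]
For $C_{\delta,B}$ large enough, the exponent is at most $-5\log N$ and $N\ge4$, so the sum is at most $N^{-4}$.
\end{proof}

Recall the volume bound. A subset of a ball of radius $r$ in $\R^k$ contains an $\eta$-net ${\mathcal N}$ with
\begin{equation}\label{net}
|{\mathcal N}|\le(1+2r/\eta)^k.
\end{equation}
Any maximal $\eta$-separated subset will do, since the open balls of radius $\eta/2$ about its points are disjoint and lie in a ball of radius $r+\eta/2$.

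\begin{lem}\label{lem:matrix}
Let $\delta>0$, and let $w=w(\va)\ge0$ satisfy $\E e^w\le3$. If $N\ge C_\delta d\log d$, then $\|\E_N(wA)-\E(wA)\|\le\delta$ with probability at least $1-N^{-4}$.
\end{lem}

\begin{proof}
Take a $\frac14$-net ${\mathcal N}$ of the unit sphere of $\F^d$ with at most $9^{2d}$ points. For Hermitian $H$, moving a unit vector $\vu$ to the nearest point of ${\mathcal N}$ changes $\vu^*H\vu$ by at most $\|H\|/2$. Thus $\|H\|\le2\max_{\vu\in{\mathcal N}}|\vu^*H\vu|$. Now apply Lemma \ref{lem:key}, with $n=5d$ and accuracy $\delta/2$, to the functions
\[
X=\pm w\,|\va^*\vu|^2=\pm\vu^*(wA)\vu,\qquad \vu\in{\mathcal N}.
\]
They satisfy $\E X^4\le\frac12\E(w^8+|\va^*\vu|^{16})\le3\cdot8!$, because $t^8\le8!\,e^t$ for $t\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Lemma \ref{lem:matrix} with $w=y$ and with $w=1$. With probability at least $1-2N^{-4}\ge1-N^{-3}$,
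\[
\|Y-\E Y\|\le\delta,\qquad \tau_1|\rho^2-1|=|\vx^*(\E_NA-\E A)\vx|\le\delta.
\]
Let $\kappa=\tau_4/(\tau_3+\tau_4)$ and $T(H)=H-\kappa\D(H)$. Then $M=T(Y)+\kappa\tau_2\rho^2I$, and \eqref{moment} gives $T(\E Y)=\tau_3\vx\vx^*+(1-\kappa)\tau_2I$. Hence, for some real $\mu$,
\[
M=\tau_3\vx\vx^*+\mu I+\Delta,\qquad \Delta=T(Y-\E Y),\qquad \|\Delta\|\le(1+|\kappa|)\delta.
\]
The leading unit eigenvector $\vv$ satisfies $\vv^*M\vv\ge\vx^*M\vx$. The term $\mu$ cancels, leaving
\[
\tau_3(1-|\vv^*\vx|^2)\le\vv^*\Delta\vv-\vx^*\Delta\vx\le2\|\Delta\|.
\]
Since $\dist^2(\vv,\vx)=2(1-|\vv^*\vx|)\le2(1-|\vv^*\vx|^2)$ and $|\rho-1|\le|\rho^2-1|$, we obtain
\[
\dist(\vz_0,\vx)\le|\rho-1|+\dist(\vv,\vx)\le\frac\delta{\tau_1}+2\sqrt{\frac{(1+|\kappa|)\delta}{\tau_3}}.
\]
This is at most $\varepsilon$ when $\delta$ is small enough.
\end{proof}

\appendix
\section{Appendix}

\begin{lem}\label{lem:mean}
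For every $(\vh,s)\in\Theta$, the function $f$ in \eqref{f} satisfies $\E f\ge2\beta/9$.
\end{lem}

\begin{proof}
Let $H'$ denote the diagonal part of $H$ if $\tau_4\ge0$, and its off-diagonal part otherwise. The right side of \eqref{bilinear} equals
\[
\tau_2\tr G\tr H+\beta\tr(GH)+|\tau_4|\tr(G'H').
\]
Take $G=\vh\vh^*$ and $H=\frac12(\vh\vx^*+\vx\vh^*)$, so that $q=\va^*G\va$ and $p=\va^*H\va$. With $t=\vh^*\vx\in[-1,1]$,
\[
\tr G=\tr G^2=1,\qquad \tr H=\tr(GH)=t,\qquad \tr H^2=\tfrac12(1+t^2)\le1.
\]
In particular $|\tr(G'H')|\le1$, by the Cauchy--Schwarz inequality. Lemma \ref{lem:tau} gives $\beta\le2\tau_2$, that is, $\tau_2+\frac12\beta\ge\frac23\alpha$. Consequently
\[
\E p^2\ge\tfrac12\beta+\tfrac23\alpha t^2,\qquad \E(pq)\ge\alpha t-|\tau_4|,\qquad \E q^2\ge\alpha.
\]
Using $\frac23t^2+2st\ge-\frac32s^2$, and then $s\le\varepsilon_0$ and \eqref{radius}, we conclude that
\[
\E f\ge\frac\beta2-\frac34\alpha s^2-2|\tau_4|s
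\ge\frac\beta2-\frac59\Big(\frac{27}{20}\alpha\varepsilon_0^2+6|\tau_4|\varepsilon_0\Big)=\frac{2\beta}9.\qedhere
\]
\end{proof}

\end{document}
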